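# One Step of Lookahead Finds Pure Interactions of Every Fixed Order: The Sample Exponent of CLARITree

Claude

*Autonomous unpublished manuscript*

## Abstract

CLARITree scores each candidate split by completing the tree greedily. In its known separations from greedy induction, the first split exposes a signal that greedy can follow. We show that no such signal is needed. We consider a pure interaction of fixed order $s\ge3$ among $k$ uniform binary split features, with constant leaves or a fixed number of Gaussian leaf regressors. For polynomial sample sizes and a leaf penalty of at least $\log^7k$, the critical sample size is $k^{s-2+o(1)}$. With $k^{s-2-\varepsilon}$ samples, CLARITree returns a single leaf with probability tending to one. With $k^{s-2+\varepsilon}$ samples and a suitable penalty and depth budget, it returns an exactly optimal tree with probability bounded away from zero. Restarts on disjoint subsamples raise this probability to $1-o(1)$. In contrast, greedy induction needs $2^{\Omega(k)}$ samples, as does classical $\ell$-step lookahead when $s\ge2^\ell$. All results are unconditional.

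## 1 Introduction

Greedy regression trees are fast, but they miss interactions that have no marginal effect. On uniform binary features, they need exponentially many samples to learn a parity that an optimal tree learns from logarithmically many (Tan et al., 2024).

CLARITree (Wang et al., 2026) aims to close such gaps at polynomial cost. It tries every split, completes each one greedily, and commits to the best. Its authors prove that its objective never exceeds that of greedy induction. Their Theorem 5.4 gives an unbounded MSE ratio on a perturbation of $y=x_1x_2z$. There, splitting on $x_1$ makes $x_2$ visible to the greedy rule.

For $y=x_1\cdots x_sz$ with $s\ge3$, every population split gain is still zero after any first split. One might therefore expect the separation to stop at order two.

*We show that it extends to every fixed order, and we determine the exponent of the sample size it requires.*

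The mechanism is exploration. Sampling noise sends a deep greedy completion through many combinations of features, and a few branches find the interaction. A relevant first split makes such branches about $k/\log k$ times more frequent. However, it competes with almost $k$ irrelevant splits, and our bound on the luckiest of these has the same order. Most of the proof concerns this competition.

For the model of Section 3, we make three contributions.

1. We prove that CLARITree returns a single leaf if its depth budget is below $(s-2-\varepsilon)\log_2k$ or its sample size is below $k^{s-2-\varepsilon}$. This assumes polynomially many samples and a penalty of at least $\log^7k$.
2. We prove that the constant $s-2$ is exact in both bounds. Above them, the unmodified algorithm, suitably tuned, finds an optimal tree with probability bounded away from zero.
3. We show that replacing the greedy completions by a fixed horizon $\ell$ with $2^\ell\le s$ makes the sample complexity exponential.

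## 2 Related Work

**Greedy and optimal trees.** Tan et al. (2024) prove exponential sample lower bounds for greedy trees on targets without the merged-staircase property of Abbe et al. (2022). They couple a greedy path to a random path and use symmetry. Our deletion of one relevant feature adapts that idea. The case $\ell=1$ of Proposition 5.4 is essentially their result.

**Lookahead with completions.** Scoring a decision by a heuristic completion is the rollout principle of Bertsekas et al. (1997). Babbar et al. (2025) apply it to classification trees, and Wang et al. (2026) to regression trees. These two papers are the closest to ours. In their separating examples, the lookahead prefix either contains the interaction or exposes it to the greedy rule. Zou et al. (2026) illustrate lookahead on a two-variable XOR, and Gao et al. (2026) develop a learned approximation to completion values.

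**Randomized completions.** Esmeir and Markovitch (2007) found experimentally that sampling many randomized completions helps on hard concepts such as XOR. The idea that completions explore is theirs. CLARITree uses only one completion per split, and all completions share the same data. We know of no earlier polynomial sample guarantee for this rule on pure interactions of order three or more.

## 3 Preliminaries and Notation

**Data Generating Process (DGP).** Fix $s\ge3$, $q\ge1$, $\sigma\ge0$ and a unit vector $\theta\in\mathbb R^q$. Let $S\subset[k]$ have size $s$. We observe $n$ independent copies of $(x,z,y)$, where

$$y=\chi(x)\langle\theta,\phi\rangle+\sigma\xi,\qquad \chi(x)=\prod_{j\in S}x_j,\qquad \phi=(1,z).$$

Here $x$ is uniform on $\{\pm1\}^k$, $z\sim N(0,I_{q-1})$ and $\xi\sim N(0,1)$, independently. We call the binary features *columns*. Those in $S$ are *relevant*.

**Trees and objective.** Trees split on columns, and leaves fit ridge regressions on $z$ with an intercept and a fixed parameter $\kappa>0$. This follows the implementation of Wang et al., in which binary features only split, with an empty threshold pool for $z$. The case $q=1$ is their constant-leaf variant.

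A *cell* $u$ fixes the values of some columns. The number fixed is its depth, and the other columns are *free*. Write $\mu(u)=2^{-\mathrm{depth}(u)}$, and let $\mathrm{loss}(u)$ be the minimum ridge objective on the rows in $u$. The objective of a tree is

$$\sum_{\text{leaves }u}\bigl(\mathrm{loss}(u)+\lambda\bigr).$$

Losses are sums of squares, so $\lambda$ is an unnormalized penalty.

A cell is *resolved* if it fixes all of $S$, and *blind* otherwise. A *base cell* fixes only relevant columns. A *true tree* splits only on $S$ and has $2^s$ resolved leaves. Any predictor has excess risk at least $1$ on a blind leaf, and the zero predictor has excess risk exactly $1$.

**Asymptotics.** Limits are as $k\to\infty$, and $\log=\log_2$. The notation $\tilde O$ hides powers of $\log k$. The constant $C_s$ depends only on $s$ and may change between lines. An *overwhelming* event has probability $1-k^{-\omega(1)}$.

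## 4 Algorithm Details

Both algorithms of Wang et al. grow a tree to a depth budget $d$. They then prune from the bottom up, replacing any subtree that does not improve on a leaf.

- **Greedy CholeskyTree** ranks the free columns at a cell by the total loss of the two children, and splits on the best. Let $G(w)$ be its objective when started at cell $w$ and grown to total depth $d$.
- **CLARITree** ranks them by $G(w^+)+G(w^-)$, where $w^\pm$ are the two children.

Ties are broken by independent uniform labels, one for each pair of a cell and a column. A split that leaves a child with fewer than a fixed number $m_{\min}\ge1$ of rows is ranked last and never made. In moment computations we let trees continue through such splits.

For comparison, **horizon-$\ell$ lookahead** finds the best nontrivial tree of depth at most $\ell$ at each cell and adopts its root split. It breaks ties by independent labels on the candidate trees.

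## 5 Theoretical Analysis

**Lower bound.** A true tree has depth $s$, but CLARITree needs a much larger budget to find it.

**Theorem 5.1 (Failure Below the Threshold).** *Fix $\eta\in(0,1)$. Suppose $n\le k^{O(1)}$, $\lambda\ge\log^7k$ and*

$$\min\{2^d,\ n/\lambda\}\le k^{s-2-\eta}.$$

*Then CLARITree returns a single leaf with probability $1-\tilde O(k^{-\eta})$.*

**Matching upper bound.** The exponent cannot be increased.

**Theorem 5.2 (Exact Optimality Above the Threshold).** *Fix $\gamma>s-2$ and $\eta>0$. Suppose*

$$d=\lceil\gamma\log k\rceil,\qquad \lambda\ge\log^7k,\qquad k^\eta2^d\lambda\le n\le k^{O(1)}.$$

*There is $\pi(s,\gamma)>0$ such that, with probability at least*

$$\max\{\pi(s,\gamma),\ 1-C_s/\gamma\}-o(1),$$

*CLARITree returns a true tree, and this tree minimizes the objective over all trees of depth at most $d$.*

A single run therefore reaches any fixed confidence from polynomially many samples. Restarts give confidence tending to one just above the threshold.

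**Corollary 5.3 (Sharp Threshold with Restarts).** *Fix $\varepsilon\in(0,1)$ and let $\lambda=\log^7k$. Run CLARITree on $\lceil\log k\rceil$ equal disjoint parts of the sample, and keep the partition with the best objective on the whole sample. With probability $1-o(1)$, the result is:*

- *a true tree, if $n=\lceil k^{s-2+\varepsilon}\rceil$ and $d=\lceil(s-2+\varepsilon/2)\log k\rceil$;*
- *a single leaf, if $n\le k^{s-2-\varepsilon}$, for any $d$.*

**Comparison with a fixed horizon.**

**Proposition 5.4 (Fixed Horizons Need Exponentially Many Samples).** *If $s\ge2^\ell$, then for all $n$, $d$ and $\lambda$, horizon-$\ell$ lookahead has expected excess risk at least*

$$1-\frac{s^2\,2^\ell\log n}{k-1}.$$

**Proof idea for Theorem 5.2.** Suppose $r\ge2$ relevant columns remain free. After a relevant split, the greedy completion resolves a fraction $\Omega((d/k)^{r-2})$ of the cell. An irrelevant split can match this only through a *shortcut*, a branch that meets several relevant columns unusually early. The expected number of shortcuts is bounded, and it is $O(1/\gamma)$ for large $\gamma$. Near $\gamma=s-2$ our bound on this expectation exceeds one. There we use a Poisson-type inequality to show that shortcuts are still absent with positive probability. Full proofs are in the appendices.

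## 6 Conclusion

In this model, one step of lookahead with greedy completions reduces the sample complexity of a pure interaction from exponential to $k^{s-2+o(1)}$. The depth budget controls the amount of search, so it must greatly exceed the depth of the tree that is returned.

The results are asymptotic, and $\pi(s,\gamma)$ may be very small. We have not shown that a single run is consistent for every $\gamma>s-2$. We also leave open penalties below $\log^7k$, splits on $z$, and leaves that regress on all $k$ columns.

## References

- Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. The merged-staircase property. arXiv:2202.08658, 2022.
- Babbar, V., McTavish, H., Rudin, C., and Seltzer, M. Near-optimal decision trees in a SPLIT second. *ICML*, 2025.
- Bertsekas, D., Tsitsiklis, J., and Wu, C. Rollout algorithms for combinatorial optimization. *Journal of Heuristics*, 1997.
- Boppana, R. and Spencer, J. A useful elementary correlation inequality. *Journal of Combinatorial Theory A*, 1989.
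- Esmeir, S. and Markovitch, S. Anytime learning of decision trees. *JMLR*, 8:891–933, 2007.
- Gao, A., Liu, T., Han, R., and Tian, L. Learned look-ahead splitting rule for CART. arXiv:2609.16440, 2026.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Tan, Y. S., Klusowski, J., and Balasubramanian, K. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.
- Wang, Y., McTavish, H., Babbar, V., Seltzer, M., and Rudin, C. CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. *ICML*, 2026. arXiv:2606.12840.
- Zou, C., Ren, J., Mao, Q., Liu, J., Lai, M., and Cao, Y. A moving-horizon approximate branch-and-reduce method for deep classification trees. arXiv:2609.38194, 2026.

---

**Roadmap.** Appendix A collects concentration estimates. Appendix B proves the lower bounds. Appendix C analyzes one greedy completion. Appendix D controls the competition between completions and proves Theorem 5.2.

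## A Preliminaries on Split Scores

We repeatedly use the following symmetry. **After any one relevant column is deleted, the other columns are i.i.d. uniform and independent of $(z_i,y_i,\chi(x_i))_{i\le n}$.** We always treat the latter variables as revealed. When a column is left unrevealed, so are the labels that mention it. Deleting a column does not change any greedy path that avoids it.

### A.1 Uniform Concentration

**Lemma A.1 (Leaf Statistics).** *Let $n\le k^{O(1)}$. With overwhelming probability, $|y_i|,|\phi_i|,|\xi_i|\le\log k$ for all $i$, and the following hold for all cells $u$ up to any prescribed depth $O(\log k)$.*

*(a) For $F\in\{\phi\phi^\top,\ y^2\phi\phi^\top,\ \xi^2\}$,*

$$\Bigl\|\sum_{i\in u}F_i-n\mu(u)\,\mathbb EF\Bigr\|=O\bigl(\sqrt{n\mu(u)}\log k+\log^6k\bigr).$$

*(b) Up to $O(\log^4k)$, $\mathrm{loss}(u)$ equals $\sum_{i\in u}y_i^2$ if $u$ is blind, and $\sigma^2\sum_{i\in u}\xi_i^2$ if $u$ is resolved.*

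*Proof.* Gaussian tails give the first claim. We take union bounds over $\exp(O(\log^2k))$ cells. Since $\chi\xi$ is independent of $(x,z)$, each $F_i$ is independent of $x_i$. Truncation and Bernstein's inequality give (a).

For (b), restrict all vectors to the rows of $u$. Let $\Pi$ project onto the span of the regressors, which has dimension at most $q$. The loss lies between $|y|^2-|\Pi y|^2$ and $|y|^2$. In a blind cell, condition on membership, on $z_i$ and on $\chi(x_i)y_i$. The signs $\chi(x_i)$ remain independent and uniform, so Hoeffding's inequality gives $|\Pi y|^2=O(\log^4k)$.

In a resolved cell, the loss lies between $\sigma^2(|\xi|^2-|\Pi\xi|^2)$ and $\sigma^2|\xi|^2+\kappa$. The variable $|\Pi\xi|^2$ is conditionally chi-squared with at most $q$ degrees of freedom. ∎

The rest of Appendix A, and Appendices C and D, assume the hypotheses of Theorem 5.2. Every cell of depth at most $d$ then has $n\mu(u)\ge k^\eta\lambda$. In particular, the minimum leaf size is inactive on the event of Lemma A.1.

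Let $h(w)$ be the fraction of $w$, measured by $\mu$, that lies in resolved leaves of the unpruned greedy tree started at $w$.

**Lemma A.2 (Objective and Resolved Mass).** *On the event of Lemma A.1, for large $k$:*

*(a) The optimal trees on a base cell are exactly those that split only on relevant columns and resolve every leaf.*

*(b) At a cell of depth less than $d$ with one free relevant column, greedy chooses that column.*

*(c) Uniformly in $w$, $\ G(w)=\sum_{i\in w}y_i^2-(1+o(1))\,n\mu(w)h(w)+O(\lambda)$.*

*Proof.* The additive function $\Gamma(u)=\sum_{i\in u}(y_i^2-\sigma^2\xi_i^2)$ equals $(1+o(1))n\mu(u)$. Every tree on $w$ has objective

$$\sum_{i\in w}y_i^2-\sum_{\text{resolved leaves }u}\Gamma(u)+(1+o(1))\,\lambda\cdot\#\text{leaves}.$$

A blind leaf forfeits $\Gamma(u)\gg\lambda$. Resolving $r$ free relevant columns takes at least $2^r$ leaves, and more if an irrelevant column is used. This gives (a). Part (b) compares a gain of $(1+o(1))n\mu(u)$ with gains of $O(\log^4k)$.

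The display also gives the lower bound in (c). For the upper bound, note that greedy returns the best pruning of its tree. Keep only the paths to the highest resolved nodes. This pruning has at most $1+d2^d\mu(w)h(w)$ leaves, and $\lambda d2^d=o(n)$. ∎

### A.2 Winning Columns

Let $\nu$ be the largest eigenvalue of $\Sigma=\mathbb E[y^2\phi\phi^\top]$. Define

$$\tau=\sqrt{2\nu\ln k},\qquad Z(u,g)=\frac1{\sqrt{n\mu(u)}}\sum_{i\in u}y_i\phi_i\,x_{ig}.$$

Suppose column $g$ is unrevealed and uniform, and is free in cells $u,w$ of depth at most $d$. Lemma A.1(a) for the revealed data gives

$$\operatorname{Cov}\bigl(Z(u,g),Z(w,g)\bigr)=\langle u,w\rangle\Sigma+o(1),\qquad \langle u,w\rangle:=\frac{\mu(u\cap w)}{\sqrt{\mu(u)\mu(w)}}.\tag{1}$$

Let $V$ be a Rademacher sum in fixed dimension with covariance at most $(\beta\nu+o(1))I$, where $\beta>0$ is fixed. Hoeffding's inequality and a net of unit directions give, for bounded $t$,

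$$\mathbb P(|V|\ge t\tau)\le k^{-t^2/\beta+o(1)}.\tag{2}$$

We also use Kolmogorov's converse inequality (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\epsilon>0$ there are $K_1,K_2>0$ with the following property. If $X_i$ are independent and centered, $|X_i|\le a$, $\sum\mathbb EX_i^2=v^2$ and $K_1v\le t\le K_2v^2/a$, then

$$\mathbb P\Bigl(\sum X_i>t\Bigr)\ge e^{-(1+\epsilon)t^2/(2v^2)}.$$

Put $p=(\log^3k)/k$. A column is *hot* at $u$ if its greedy score, with ties broken by its label, lies in the best fraction $p$ of the law for a fresh uniform column on $u$. An unrevealed uniform column is hot with probability exactly $p$, independently across disjoint cells.

**Lemma A.3 (Winners Are Hot and Large).** *With overwhelming probability, the following holds at every blind cell $u$ of depth less than $d$. A free column $g$ that is outranked by at most two irrelevant columns is hot. If its children are blind, then also $|Z(u,g)|\ge(1-o(1))\tau$.*

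*Proof.* Given the rows of $u$, the free irrelevant columns are independent. At least three are hot, except with probability $e^{-\Omega(\log^3k)}$.

Fix $\epsilon\in(0,1)$ and apply Kolmogorov's inequality along a top eigenvector of $\Sigma$. Each such column has $|Z|\ge(1-\epsilon)\tau$ with probability at least $k^{-1+\epsilon/2}$. At least three do so, except with probability $\exp(-k^{\Omega(1)})$. Both bounds survive the union over cells.

It remains to relate the score to $Z$. Each child has regularized Gram matrix $\frac12n\mu(u)(I+k^{-\Omega(1)})$, and a blind child has gain $O(\log^4k)$. By the parallelogram identity, two blind children have total loss

$$\sum_{i\in u}y_i^2-\frac{|\sum_{i\in u}y_i\phi_i|^2}{n\mu(u)}-|Z(u,g)|^2+o(1).$$

The first two terms do not depend on $g$. ∎

All counts below are polynomially bounded. Failure of an overwhelming event therefore changes their expectations by $k^{-\omega(1)}$, and we omit these terms. When we condition, we use only the parts of these events that concern revealed columns.

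## B Lower Bounds

**Proof of Theorem 5.1.** Let

$$D=\min\Bigl\{d,\ \max\bigl\{1,\lceil\log(8(1+\sigma^2)n/\lambda)\rceil\bigr\}\Bigr\}.$$

Call a cell *useful* if it is resolved and has depth at most $D$. By Lemma A.1, every other cell $u$ of depth at most $d$ has

$$\mathrm{loss}(u)\ge\sum_{i\in u}y_i^2-\lambda/4.$$

Indeed, either it is blind with depth at most $D$, or it lies inside a depth-$D$ cell whose sum of squares is at most $\lambda/4$. Hence a tree with at least two leaves, none useful, is worse than a single leaf.

A *deviation path* starts at the root, has length at most $D$, and follows the greedy rule at all steps except possibly one. Suppose no deviation path reaches a resolved cell. Then at every node of the greedy tree, all completions are pruned to leaves. By induction, CLARITree makes the greedy choice at every node, and its own tree is pruned to a leaf.

Now suppose a deviation path reaches a resolved cell, and let $j^*$ be its last relevant column. The part before $j^*$ is a deviation path for the data without $j^*$, and it contains $S\setminus\{j^*\}$. Those data have exchangeable columns and at most $2^D(Dk+1)$ maximal deviation paths. The probability of this event is therefore at most

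$$s\,2^D(Dk+1)\binom D{s-1}\Big/\binom{k-1}{s-1}=\tilde O(2^Dk^{2-s})=\tilde O(k^{-\eta}).\qquad∎$$

**Proof of Proposition 5.4.** Follow an independent test point down the unpruned tree. Call a column *consulted* if it occurs in a winning depth-$\ell$ tree along this path.

A winning tree uses at most $2^\ell-1<s$ columns. So at the first step that consults a relevant column, some $j^*\in S$ is still unconsulted. Through that step, the run agrees with the run without $j^*$.

The latter run produces at most $n$ leaves. The mean depth of the test point equals the entropy of its leaf, which is at most $\log n$. Thus at most $2^\ell\log n$ columns are consulted on average. By exchangeability, each is consulted with probability at most $2^\ell\log n/(k-1)$.

Sum over $j^*$ and over the other relevant columns. If no relevant column is consulted, the test point ends in a blind leaf, where the excess risk is at least $1$. ∎

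## C Exploration by a Greedy Completion

Fix a cell $w$ of depth at most $s$ and a relevant column $j^*$ that is free in $w$. The *null tree* of $(w,j^*)$ is the unpruned greedy tree grown from $w$ without $j^*$. Its $K=k-O(1)$ available columns are exchangeable. Depths in a null tree are counted from $w$.

Fix an *order* $(j_1,\dots,j_m)$ of distinct available relevant columns and a *pattern* $0\le t_1<\dots<t_m$. An *$l$-node* is a node at depth $t_l$ that splits on $j_l$, and whose ancestor at depth $t_i$ splits on $j_i$ for every $i<l$. Let $M_l$ be $2^{-t_l}$ times the number of $l$-nodes. Set $M_0=1$ and $t_0=0$. Exchangeability gives

$$\mathbb EM_l=\frac1{K(K-1)\cdots(K-l+1)}=(1+O(1/k))\,k^{-l}.\tag{3}$$

Define

$$e_l=t_l-(l-1)\log k,\qquad \Delta=\lfloor(\log k)^{1/3}\rfloor.$$

Thus $e_0=\log k$, and $k$ null trees together contain about $2^{e_l}$ $l$-nodes on average. Note that $\tilde O(2^{-\Delta})=o(1)$ and $\Delta^2=o(d)$.

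**Lemma C.1 (Pairs of Paths).** *Fix an order and two patterns $t,t'$. Consider pairs consisting of an $l$-node for $t$ and an $l$-node for $t'$, whose paths share exactly $c$ of their $l$ designated nodes. The expected number of such pairs is at most $2^{t_l+t'_l-t_c}p^{2l-c}$.*

*Proof.* Two nodes that split on the same column are equal or disjoint. The shared designated nodes must be the first $c$. So there are at most $2^{t_l+t'_l-t_c}$ possible pairs of sign sequences leading to the two nodes. Fix one.

Reveal all available columns other than $j_1,\dots,j_l$, and then reveal these in order. If the pair occurs, its $i$th designated nodes are nodes of the tree grown without $j_i,\dots,j_l$. They are therefore determined before $j_i$ is revealed. Column $j_i$ must be hot at them. This has probability $p$ for $i\le c$, and $p^2$ for $i>c$. ∎

**Lemma C.2 (Each Prescribed Choice Costs a Factor $k$).** *Suppose $t_l-t_{l-1}\ge\Delta$, and $e_l\ge e_c+3\Delta$ for some $0\le c<l$. Then*

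$$\mathbb E\,|M_l-M_{l-1}/k|=\tilde O(2^{-\Delta}k^{-l}).$$

*Proof.* Let $M(g)$ denote $M_l$ with $j_l$ replaced by $g$. The $K-l+1$ values $M(g)$ sum to $M_{l-1}$. By exchangeability, it suffices to bound $\mathbb E|M(g)-M(g')|$ for two irrelevant columns $g,g'$.

*Removing the interaction of $g$ and $g'$.* Let $M'(g)$ be the same mass in the tree grown without $g'$. A path counted by $M(g)$ but not by $M'(g)$ also uses $g'$. Hence $\mathbb E(M(g)-M'(g))_+=O(dk^{-l-1})$. By (3), the two means differ by $O(k^{-l-1})$. Therefore

$$\mathbb E|M(g)-M'(g)|=O(dk^{-l-1}).$$

*Localizing.* Reveal all available columns except $g,g'$. Let $T^\circ$ be the tree grown without both, and let $M^\circ$ be its value of $M_{l-1}$. The depth-$t_l$ descendants of its $(l-1)$-nodes form $2^{t_l-\Delta}M^\circ$ *blocks*. Each block consists of the $2^\Delta$ descendants of a *block root* at depth $t_l-\Delta$.

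Now $2^{t_l}M'(g)$ counts the block nodes where $g$ beats the choice of $T^\circ$ and has beaten it at no ancestor. Define $F(g)\ge M'(g)$ in the same way, but ignore ancestors above the block root.

For one block, let $X\sim\mathrm{Bin}(2^\Delta,p)$ count its nodes where $g$ is hot. Since $X\le1+X(X-1)$, every event $Q$ of probability at most $dp$ satisfies

$$\mathbb E[X\mathbf 1_Q]\le dp+4^\Delta p^2=\tilde O(1/k).\tag{4}$$

No independence between $X$ and $Q$ is needed. Take $Q$ to be the event that $g$ is hot somewhere above the block root. Summing over blocks gives

$$\mathbb E[F(g)-M'(g)]=\tilde O(2^{-\Delta}k^{-l}).$$

*Concentration.* Conditionally, $F(g)$ and $F(g')$ are i.i.d. Each is a sum of independent block contributions in $[0,2^{\Delta-t_l}]$, and has mean at most $pM^\circ$. Its variance is thus at most $2^{\Delta-t_l}pM^\circ$.

If $M^\circ>0$, then $T^\circ$ has a $c$-node, so $\mathbb P(M^\circ>0)=O(2^{t_c}k^{-c})$. By Cauchy–Schwarz,

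$$\mathbb E|F(g)-F(g')|\le\sqrt{2p\,2^{\Delta-t_l}\,\mathbb P(M^\circ>0)\,\mathbb EM^\circ}=\tilde O\bigl(k^{-l}2^{(\Delta+e_c-e_l)/2}\bigr).$$

The hypothesis on $e_l$ completes the proof. ∎

**Proposition C.3 (Value of a Relevant Split).** *Let $b=(1-(s-2)/\gamma)^s/(2\,s!)$. If a base cell $w$ has $m+1$ free relevant columns, where $0\le m\le s-2$, then $h(w)\ge b(d/k)^m$ with probability $1-o(1)$.*

*Proof.* The case $m=0$ is Lemma A.2(b). Otherwise, list the free relevant columns as $j_1,\dots,j_m,j^*$. Consider the patterns with

$$t_1\ge m\log k+3\Delta,\qquad t_m\le d-s-2,\qquad t_l-t_{l-1}\ge\Delta.$$

There are $(1+o(1))(d-m\log k)^m/m!$ of them. Lemma C.2 applies at every step with $c=0$, so $\mathbb E|M_m-k^{-m}|=\tilde O(2^{-\Delta}k^{-m})$. All these $m$-nodes split on $j_m$ and are therefore disjoint. With probability $1-o(1)$, they cover at least a fraction $2b(d/k)^m$ of $w$.

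We now restore $j^*$. For each pattern, reveal all columns except $j_m,j^*$. Each of these two is still uniform, although they are dependent. Form blocks as in Lemma C.2 in the tree grown without both.

Discard an $m$-node if $j^*$ is hot at or above its block root. Apply (4), with $X$ counting the nodes where $j_m$ is hot. The expected discarded fraction is $\tilde O(2^{-\Delta}k^{-m})$ per pattern, so the total is $o((d/k)^m)$ in probability.

Take a point in a remaining $m$-node. Its actual greedy path agrees with the null tree through the block root, so it chooses $j_1,\dots,j_{m-1}$. By depth $t_m$ it has also chosen $j_m$ or $j^*$. By Lemma A.2(b), it chooses the last relevant column next, within the depth budget. ∎

## D Competition Between Completions

### D.1 An Irrelevant Split Needs a Shortcut

Let $v$ be a base cell with at least two free relevant columns. A *rival tree* of $v$ is a null tree of some $(w,j^*)$, where $w$ is a child of $v$ under an irrelevant split. There are at most $C_sk$ rival trees in all.

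Fix a constant $A\ge1$. A *shortcut* is a path in a rival tree that makes $c\ge2$ relevant choices and ends with the last of them, at a depth $t$ satisfying

$$2^t\le A(k/d)^{c-1}.\tag{5}$$

By (3), for large $k$ the expected number of shortcuts is at most

$$C_s\,k\sum_{c=2}^{s-1}\ \sum_{t\text{ satisfying (5)}}2^t\,t^{c-1}k^{-c}\le C_sA/\gamma.\tag{6}$$

**Lemma D.1 (No Immediate Relevant Choice).** *For each fixed $t$, with probability $1-o(1)$ no rival tree chooses a relevant column at depth at most $t$.*

*Proof.* Fix $v$ and a free relevant column $j$. Reveal the irrelevant columns and those fixed by $v$. Column $j$ remains uniform. A first relevant choice at depth at most $t$ must occur at one of $O(k)$ cells $u\subset v$, which are now determined.

For such a cell, put $\alpha=\mu(u)/\mu(v)\in[2^{-t-1},1/2]$. By (1), the vector $Z(u,j)-\sqrt\alpha\,Z(v,j)$ has covariance $(1-\alpha)\Sigma+o(1)$. By (2), its norm reaches $(1-o(1))\tau$ with probability at most $k^{-1/(1-\alpha)+o(1)}=o(1/k)$.

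Also $|Z(v,j)|=o(\tau)$ in probability. A union bound and Lemma A.3 finish the proof. ∎

**Proposition D.2 (Value of an Irrelevant Split).** *Outside an event of probability $o(1)$, the following holds whenever there is no shortcut. If a base cell $v$ has $m+1\ge2$ free relevant columns, every child $w$ of $v$ under an irrelevant split satisfies*

$$h(w)\le(C_s/A+o(1))\,(d/k)^{m-1}.$$

*Proof.* Write $B=(d/k)^{m-1}$. A greedy path that becomes resolved follows a null tree until its last relevant choice $j^*$. Hence $h(w)\le\sum M_m$, summed over $j^*$, orders and patterns. We divide the patterns into four classes.

*Class 1: some $e_l<-\Delta$.* The expected number of such $l$-nodes in all rival trees is $\tilde O(2^{-\Delta})$. With probability $1-o(1)$, this class contributes nothing.

*Class 2: all $e_l>\Delta$.* Lemma C.1 gives

$$\mathbb EM_m^2\le\sum_{c=0}^m2^{-t_c}p^{2m-c}=\tilde O(2^{-\Delta}k^{1-2m}).$$

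There are $\tilde O(1)$ patterns and $O(k)$ rival trees. The expected squared contributions, summed over all $w$, are therefore $o(B^2)$. So the largest contribution is $o(B)$ in probability.

In every remaining pattern, $\min_le_l$ is attained at some $c\ge1$ with $|e_c|\le\Delta$.

*Class 3: $e_l\le4\Delta$ for some $l\ne c$, or $t_l-t_{l-1}<\Delta$ for some $l>c$.* Two coordinates of the pattern have $O(\Delta)$ choices each, so there are $O(\Delta^2d^{m-2})$ such patterns. Their expected contribution, summed over all rival trees, is

$$O(k\,\Delta^2d^{m-2}k^{-m})=o(B).$$

*Class 4: all other patterns.* Lemma C.2 applies for every $l>c$. Replacing $M_m$ by $k^{c-m}M_c$ in all rival trees causes a total expected error of $\tilde O(2^{-\Delta}k^{1-m})=o(B)$. For each rival tree, order and $c$, it remains to bound

$$(d/k)^{m-c}\sum M_c.\tag{7}$$

The sum is over $(t_1,\dots,t_c)$ with $|e_c|\le\Delta$ and $e_l>4\Delta$ for all $l<c$.

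Two distinct nodes counted in this sum share $l<c$ designated nodes. By Lemma C.1, for each two patterns the expected number of such pairs is

$$\tilde O\bigl(2^{e_c+e'_c-e_l}/k\bigr)=\tilde O(2^{-2\Delta}/k).$$

So with probability $1-o(1)$, every sum (7) counts at most one node.

If $c\ge2$ and there is no shortcut, that node has weight $2^{-t_c}<(d/k)^{c-1}/A$. If $c=1$, Lemma D.1 gives the same bound. Thus (7) is at most $B/A$. Summing over $j^*$, orders and $c$ proves the claim. ∎

### D.2 Shortcuts Are Absent with Positive Probability

We assign each shortcut to one irrelevant column and then exclude these columns one at a time. The scheme is in the spirit of Boppana and Spencer (1989). The difficulty here is that a column can both create one shortcut and destroy another.

Number the irrelevant columns $1,\dots,N$, where $N=k-s$. Add an auxiliary independent irrelevant column $0$. Appendix A also applies to the enlarged data. For a *pool* $J\subseteq\{0,\dots,N\}$, define shortcuts using only the irrelevant columns in $J$. The actual pool is $[N]$.

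A column *blocks* a path if it beats the chosen column at one of the path's greedy steps. Two facts follow from the definitions.

- A shortcut for $J$ that does not use $g$, even as its initial split, is a shortcut for $J\setminus\{g\}$.
- A shortcut for $J\setminus\{g\}$ is a shortcut for $J$ unless $g$ blocks it.

Put $\rho=1/\sqrt2$ and $\delta=10^{-3}$. Define $Z(u,gj)$ like $Z(u,g)$, using the products $x_{ig}x_{ij}$. A shortcut is *typical with handle $g$* if its last two choices are an irrelevant column $g$ at a cell $u$ and then a relevant column $j$, and

$$|Z(u,g)|\ge(1-\delta)\tau,\qquad |Z(u,j)|\ge(\rho-\delta)\tau,\qquad |Z(u,gj)|\ge(\rho-\delta)\tau.\tag{8}$$

Let $I_g$ indicate that the pool $[N]$ has a typical shortcut with handle $g$.

To list the possible endings, grow the rival trees without $g$ and without a further relevant column $j\ne j^*$. Let $\mathcal U_g$ contain the pairs $(u,j)$ such that $j$ is free in $u$, and $u$ is a node of depth $t-1$ reached after $c-1$ relevant choices, for some $c\ge2$ and $t$ satisfying (5). Every shortcut that ends with the choices $g,j$ has its pair $(u,j)$ in $\mathcal U_g$.

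By (3), $\mathbb E|\mathcal U_g|=\tilde O(k)$. For fixed $j$ and $j^*$, the family is determined without revealing $g$, $j$ or $j^*$.

**Lemma D.3 (Shortcuts Are Typical).** *With probability $1-o(1)$, every shortcut for $[N]$ is typical.*

*Proof.* Requiring the last two choices to be relevant removes one factor $t$ from (6). The expected number of such shortcuts is $O(1/\log k)$.

Otherwise the choices are an irrelevant $g$ at $u$, and then $j$ at a child $u'$. We have

$$Z(u',j)=\bigl(Z(u,j)\pm Z(u,gj)\bigr)/\sqrt2.$$

Lemma A.3 gives $|Z(u,g)|\ge(1-o(1))\tau$ and $|Z(u,j)|+|Z(u,gj)|\ge(2\rho-o(1))\tau$. If (8) fails, it follows that

$$|Z(u,j)|^2+|Z(u,g)|^2+|Z(u,gj)|^2\ge(2+\delta^2)\tau^2.$$

For a given pair in $\mathcal U_g$, reveal $j$ and then $g$. Given $j$, the vector $(Z(u,g),Z(u,gj))$ has covariance at most $(\nu+o(1))I$. Divide the range of $|Z(u,j)|^2/\tau^2$ into short intervals and apply (2) twice. The displayed event has probability at most $k^{-2-\delta^2+o(1)}$. There are $\tilde O(k^2)$ triples $(g,u,j)$ on average, so the total probability is $o(1)$. ∎

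**Lemma D.4 (A Handle Is Rarely Large at a Given Cell).** *There is a variable $D_g$, determined without columns $g$ and $0$, with $\mathbb ED_g=O(k^{-1.02})$ and the following property. Whenever the columns other than $g$ satisfy Lemma A.1, every cell $w$ of depth at most $d$ in which $g$ is free satisfies*

$$\mathbb P\bigl(I_g=1,\ |Z(w,g)|\ge(1-\delta)\tau\ \big|\ \text{all but }g\bigr)\le D_g.$$

*Proof.* Let $\mathcal U'_g$ consist of the pairs in $\mathcal U_g$ with $|Z(u,j)|\ge(\rho-\delta)\tau$. By (2),

$$\mathbb E|\mathcal U'_g|\le k^{1-(\rho-\delta)^2+o(1)}\le k^{0.502}.$$

Condition on everything but $g$, and fix $(u,j)\in\mathcal U'_g$. For unit vectors $a_1,a_2,a_3$, put

$$V=\langle a_1,Z(u,g)\rangle+\rho\langle a_2,Z(u,gj)\rangle+\tfrac17\langle a_3,Z(w,g)\rangle.$$

If (8) holds and $|Z(w,g)|\ge(1-\delta)\tau$, then $V\ge1.641\,\tau$ for some directions in a fixed, sufficiently fine net.

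Let $u^\pm$ be the children of $u$ under $j$. Then $Z(u,gj)=(Z(u^+,g)-Z(u^-,g))/\sqrt2$, so (1) gives all the covariances. The first two terms of $V$ have covariance $o(1)$. Suppose $w\notin\{u,u^+,u^-\}$, and consider the covariance of their sum with $\langle a_3,Z(w,g)\rangle$.

- If $j$ is free in $w$, it is at most $\nu\langle u,w\rangle+o(1)$, and $\langle u,w\rangle\le\rho$.
- If $w$ fixes $j$, it is at most $\nu(1+\rho)\langle u,w\rangle+o(1)$, and $\langle u,w\rangle\le1/2$.

In both cases,

$$\operatorname{Var}V\le\nu\Bigl(\tfrac32+\tfrac1{49}+\tfrac{1+\rho}7+o(1)\Bigr)\le1.765\,\nu.$$

Since $1.641^2/1.765>1.525$, this pair contributes probability at most $k^{-1.525}$ for large $k$.

For each $w$, only $O(1)$ pairs have $w\in\{u,u^+,u^-\}$. For these, drop the third term of $V$. The threshold is then at least $1.498\,\tau$ and the variance at most $(3/2+o(1))\nu$. Together they contribute at most $k^{-1.49}$. Take $D_g=|\mathcal U'_g|k^{-1.525}+k^{-1.49}$. ∎

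**Proposition D.5 (Avoiding All Shortcuts).** *There is $L=L(s,\gamma,A)$ such that the pool $[N]$ has no shortcut with probability at least $\frac12e^{-L}-o(1)$.*

*Proof.* For $J\subseteq[N]$, define the intensity

$$\Lambda(J)=k\,\mathbb P\bigl(J\cup\{0\}\text{ has a typical shortcut with handle }0\ \big|\ \text{all but }0\bigr).$$

Put $\Lambda=\Lambda([N])$ and $\Lambda_g=\Lambda([N]\setminus\{g\})$. Columns $g$ and $0$ have the same conditional law, so

$$\mathbb E[I_g\mid\text{all but }g]=\Lambda_g/k.$$

By (6) and symmetry, we can choose a constant $L\ge1$ with $\mathbb E\Lambda\le L/2$.

Let $\psi(t)=(1-t/L)_+$, and let $E_g$ be the event $I_1=\dots=I_g=0$. Define $H_g=\mathbb E[\mathbf 1_{E_g}\psi(\Lambda)]$, so that $H_0\ge1/2$. Let $E'_g$ be the event that the pool $[N]\setminus\{g\}$ has no typical shortcut with handle less than $g$. Then

$$H_{g-1}-H_g\le\mathbb E[\mathbf 1_{E'_g}\psi(\Lambda_g)I_g]+\mathbb P(I_g=1,\ E_{g-1}\setminus E'_g)+\mathbb E\bigl[I_g(\psi(\Lambda)-\psi(\Lambda_g))_+\bigr].\tag{9}$$

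*First term.* Neither $E'_g$ nor $\Lambda_g$ involves column $g$, and $\psi$ vanishes above $L$. The term is thus at most $(L/k)\,\mathbb E[\mathbf 1_{E'_g}\psi(\Lambda_g)]$.

On $E'_g\setminus E_{g-1}$, some shortcut for $[N]$ uses $g$. By (6) and symmetry, this has probability $O(d/k)$. Likewise, $\mathbb E(\Lambda-\Lambda_g)_+$ is at most $k$ times the expected number of shortcuts for $[N]\cup\{0\}$ that have handle $0$ and use $g$. This bound is also $O(d/k)$. Since $\psi$ is decreasing and $1$-Lipschitz, the first term is at most $(L/k)H_{g-1}+o(1/k)$.

*Second term.* When $E'_g$ fails, select a shortcut witnessing this, without looking at column $g$. If $E_{g-1}$ holds, then $g$ blocks it. By Lemma A.3, $|Z(w,g)|\ge(1-\delta)\tau$ at one of its at most $d$ nodes $w$. Lemma D.4 bounds the term by $d\,\mathbb ED_g=o(1/k)$.

*Third term.* The event $\Lambda_g<1/k$ contributes at most $k^{-2}$. Otherwise, draw column $0$ conditionally on being the handle of a typical shortcut for the pool $([N]\setminus\{g\})\cup\{0\}$. Select one such shortcut without looking at $g$. Let $\beta_g$ be the probability, over this draw, that $g$ blocks it.

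Then $\Lambda\ge(1-\beta_g)\Lambda_g$. Since $\psi$ is decreasing and convex with $\psi(0)=1$,

$$\psi(\Lambda)\le\psi(\Lambda_g)+\beta_g.$$

The conditioned draw has density at most $k^2$, so overwhelming events remain overwhelming. The variable $D_g$ does not involve column $0$. The argument for the second term therefore gives

$$\mathbb E\bigl[I_g\beta_g\mathbf 1_{\{\Lambda_g\ge1/k\}}\bigr]\le d\,\mathbb ED_g=o(1/k).$$

Substituting in (9) gives $H_g\ge(1-L/k)H_{g-1}-o(1/k)$, uniformly in $g$. Hence

$$\mathbb P(E_N)\ge H_N\ge\tfrac12e^{-L}-o(1).$$

Lemma D.3 excludes the atypical shortcuts. ∎

### D.3 Proof of the Main Theorem

**Proof of Theorem 5.2.** Take $b$ from Proposition C.3 and $C_s\ge1$ from Proposition D.2, and set $A=4C_s/b$. Suppose there is no shortcut. There are only $3^s$ base cells. Outside an event of probability $o(1)$, both propositions and Lemma A.2 therefore hold at all of them.

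Let $v$ be a base cell with $r\ge2$ free relevant columns. Both children of a relevant split have $h\ge b(d/k)^{r-2}$. Both children of any irrelevant split have $h\le\frac b2(d/k)^{r-2}$. Moreover, $n(d/k)^{r-2}\gg\lambda$. By Lemma A.2(c), CLARITree chooses a relevant split at $v$.

If $r=1$, the relevant split attains the optimum on $v$ and no irrelevant split does, by Lemma A.2(a). The same lemma shows that pruning turns each resolved base cell into a leaf and keeps all the splits above it. The output is a true tree, and it is optimal.

By Proposition D.5, there is no shortcut with probability at least $\pi(s,\gamma)-o(1)$, where $\pi=\frac12e^{-L}$. For $\gamma\ge2s$, the constant $A$ is bounded in terms of $s$ alone, so (6) gives probability at least $1-C_s/\gamma$. For $\gamma<2s$, this second bound is trivial once $C_s\ge2s$. ∎

**Proof of Corollary 5.3.** Above the threshold, Theorem 5.2 applies to each part with $\gamma=s-2+\varepsilon/2$ and $\eta=\varepsilon/4$. The runs are independent, so with probability $1-o(1)$ at least one returns a true tree. By Lemma A.2(a) on the whole sample, a true tree is then selected. Below the threshold, apply Theorem 5.1 and a union bound over the runs. ∎
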